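# Cooperating Arms Can Steer No-Regret and UCB Players to Any Stable Matching by Forced Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In matching markets where both sides learn, convergence to the player-optimal stable matching is usually obtained by giving the proposing players a protocol designed for the market. We consider players who follow no such protocol. Each runs her own single-agent bandit algorithm, which may be any high-probability no-regret algorithm or horizon-tuned UCB. The arms follow a common protocol and may reject a lone proposer. They share a clock and labels, and know the horizon $T$, a bound on the players' learning speed, and a positive lower bound on the players' utilities. They cannot observe or message one another.

We show that such arms can lead any market with strict preferences to the player-optimal stable matching, the arm-optimal one, or the outcome of any other ordinal rule. A UCB player has $O(\log T)$ regret against this matching. A no-regret player has her own single-agent regret plus an overhead, which is polylogarithmic in $T$ for Exp3-IX. The overhead is polynomial, of high degree, in the market size, the inverse gaps and the inverse utility bound. The proof turns one uninformed player into a broadcast channel among the arms. If lone proposers must be accepted, we show that even centralized, fully informed arms can need exponentially many rounds.

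## 1 INTRODUCTION

The Gale-Shapley algorithm gives the proposing side its best stable matching [Gale and Shapley, 1962]. On labor and service platforms, however, neither side knows its preferences in advance. Zhang and Fang [2024] asked whether the proposers keep their advantage when both sides learn from bandit feedback. Their answer is positive when the arms satisfy a mild rational condition and the preference gaps of the two sides are comparable. In their solution, the players acquire indices, explore in turn, and exchange messages through deliberate conflicts.

The players in that result have two roles: they propose, and they coordinate. It is natural to ask which role earns them the optimal matching. The question also has a practical side. A platform can often set acceptance rules, but it can rarely dictate how its users learn. Zhang and Fang began a study of collaborative arms and left open how far the arms' strategies can affect the outcome.

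We separate the two roles. The players still propose, but each treats the market as an ordinary bandit in which a rejection pays zero. We assume only that she satisfies one of two conditions with a parameter $R$: a no-regret condition, or an optimism condition satisfied by UCB. The arms do not know which condition a given player satisfies. They cooperate and may use *forced rejection*, meaning that they may turn down all their candidates. Each arm sees only its own candidates and rewards.

Our results are as follows.

- **The arms can select the outcome (Theorem 1).** Suppose the arms share a clock and labels, and know $T$, $R$ and a positive lower bound on the players' utilities. They can then implement any ordinal matching rule, with an overhead of $R+\log T$ times a polynomial in the market parameters. With UCB players, the player-optimal stable regret is $O(\log T)$. By changing the rule, the arms obtain $O(\log T)$ *arm-optimal* stable regret instead, although they never propose.
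- **The overhead cannot be sublinear in $R$ (Theorem 2).** Against no-regret players it is $\Omega(\min\{T,R/\Delta^2\})$, where $\Delta$ is the players' minimal gap and $R$ is at least of order $\log^2T$.
- **Forced rejection is necessary (Theorem 3).** Without it, there are no-regret players against whom arm-optimal regret is linear. There are also markets in which reaching any stable matching takes exponentially many rounds.

The main tool is a way to communicate *through* a learner. Each arm lowers its acceptance probability as a player keeps proposing to it. One arm then perturbs its probability slightly, and every other arm detects the perturbation from how often that player visits. The player takes no part in the protocol, but she cannot corrupt the message without violating her own learning guarantee.

### 1.1 RELATED WORK

Matching bandits were introduced by Das and Kamenica [2005] and formulated in terms of regret by Liu et al. [2020]. Decentralized algorithms for general markets with one-sided learning include those of Liu et al. [2021] and Kong and Li [2023]. Etesami and Srikant [2024] analyze exponential weights, with global guarantees in hierarchical markets and local guarantees in general ones.

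For two-sided learning, Pagare and Ghosh [2024] and Basu [2025] prescribe algorithms for both sides, and Chen et al. [2026] treat dynamic markets. Zhang and Fang [2024] allow a whole class of arm strategies. Our model takes from their paper the rational condition, the suggestion of forced rejection, and communication through market actions. We exchange the roles of the two sides.

Shah et al. [2024] already show that acceptors can reach their optimal stable matching. Their result is asymptotic, uses noiseless utilities, and assumes one specific trial-and-error rule for the proposers.

Table 1: Results for general markets with two-sided learning. Only the dependence on $T$ is shown.

| | Players | Arms | Guarantee |
|---|---|---|---|
| Pagare and Ghosh [2024], no blackboard | protocol | protocol | $O(T^\gamma)$, player-optimal |
| Zhang and Fang [2024] | protocol | rational with comparable gaps, or protocol | $O(\log T)$, player-optimal |
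| Basu [2025] | protocol, shared flags | protocol | $O(\log T)$, pessimal |
| Shah et al. [2024] | trial and error | trial and error | asymptotic, arm-optimal |
| this paper | UCB | protocol, forced rejection | $O(\log T)$, any rule |
| this paper | any no-regret | the same protocol | own regret $+\,O(R+\log T)$, any rule |

Our dependence on market size and gaps is much worse than that of the logarithmic bounds for programmed players.

Outside matching, the closest work is by Zhang et al. [2025]. A single principal learns the utilities of no-regret agents by making them indifferent among their actions, and then steers them. We use the same indifference idea. Their principal sees all play, makes payments, and sends signals for which the agents keep separate regret guarantees. Yorulmaz and Başar [2026] also steer through a paying mediator. Our arms have none of these tools.

Brown et al. [2023] simulate best-response queries against a general no-regret learner, at a cost exponential in the number of queries. Avoiding such growth is our main difficulty. Jun et al. [2018] steer UCB using a single attacker who can alter the rewards of all arms. We are not aware of earlier work that uses an arbitrary no-regret learner as a channel between separate agents.

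## 2 MODEL

There are $N$ players and $K$ arms, with $2\le N\le K$, and the horizon is $T\ge2$. Player $j$ has utility $u_{jk}\in[\underline u,1]$ for arm $k$, where $\underline u>0$. Arm $k$ has utility $u^a_{kj}\in[0,1]$ for player $j$. Preferences are strict. Let $\Delta$ and $\Delta^a$ be the smallest difference between two utilities of one player and of one arm, respectively, and put $\Delta_*=\min\{\Delta,\Delta^a\}$.

In round $t$, each player $j$ proposes to one arm $I_j(t)$. Each arm accepts at most one of its candidates. A matched pair receives fresh 1-subgaussian rewards with means $u_{jk}$ and $u^a_{kj}$. Everyone else receives zero. Given the past, participants randomize independently.

**Forced Rejection.** An arm may reject all its candidates. This departs from the basic model of Zhang and Fang [2024], and Theorem 3 shows that the departure is needed.

**No Communication or Observation.** A player sees only her own outcome. An arm sees only its own candidates and rewards. The arms share a clock and the labels of all participants, and they know $N,K,T,\underline u$ and the parameter $R$ below. They know no utilities or gaps, and they share no randomness.

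### 2.1 REGRET FOR BOTH SIDES

A matching is *stable* if no player and arm prefer each other to their assigned partners. A *matching rule* $F$ maps each profile of strict rankings to a matching that covers all players. Let $M$ be its value at the true rankings.

The regret $R^M_j(T)$ of player $j$ is $Tu_{jM(j)}$ minus her expected total reward. The regret $R^{a,M}_k(T)$ of arm $k$ is defined in the same way, with benchmark zero if $M$ leaves $k$ unmatched.

When $F$ is player-proposing Gale-Shapley, these are the player-optimal and arm-pessimal stable regrets. When $F$ is arm-proposing Gale-Shapley, they are the player-pessimal and arm-optimal stable regrets.

### 2.2 PLAYERS' STRATEGIES

Let $a_{jk}(t)$ be the probability, given the past, that arm $k$ would accept player $j$ if she proposed to it in round $t$. Put $g_{jk}(t)=u_{jk}a_{jk}(t)$. Her *own regret* is
$$\mathrm{Reg}_j(t)=\max_k\sum_{\tau\le t}\big(g_{jk}(\tau)-g_{jI_j(\tau)}(\tau)\big).$$
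Let $n_{jk}(t)$ count her proposals to $k$ before round $t$, and let $\bar g_{jk}(t)$ be the average of $g_{jk}$ over those rounds.

**Definition 1 (Player's Rational Condition).** *Let $R\ge1$. A strategy of player $j$ is $R$-no-regret or $R$-optimistic if the corresponding event below has probability at least $1-1/T$, whatever the other participants do.*

- *$R$-no-regret: $\mathrm{Reg}_j(t)\le\sqrt{Rt}$ for all $t\le T$.*
- *$R$-optimistic: her first $K$ proposals go to distinct arms, and each later proposal $I_j(t)=k$ satisfies $\bar g_{jk}(t)+\sqrt{R/n_{jk}(t)}\ge\bar g_{jl}(t)$ for all $l$.*

Three examples are verified in Appendix A.

- UCB with a suitable bonus of order $\sqrt{\log(KT)/n}$ is $R$-optimistic with $R=O(\log(KT))$.
- For rewards in $[0,1]$, Exp3-IX [Neu, 2015] is $R$-no-regret with $R=O(K\log^2(KT))$.
- Any strategy that keeps $\mathrm{Reg}_j(t)\le B$ for all $t\le T$, with probability $1-1/T$, is $B$-no-regret.

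We assume nothing about swap regret or regret on subintervals.

## 3 FADING OFFERS ALGORITHM

### 3.1 CHALLENGES AND SOLUTIONS

The arms must discover the players' rankings and pool them with their own. An obvious way to extract one bit is to open some arms, close others, and watch where a player goes. But a player who reacts quickly earns more than any fixed arm would have given her. She can later spend this negative regret on arbitrary behavior. Each test must then outlast all earlier tests, and the total time is exponential in the number of bits.

A second difficulty is that the two kinds of players respond to different quantities. A no-regret player responds to what an arm would have paid in all rounds. A UCB player responds to what it paid when she chose it.

We let each arm accept a player with probability proportional to roughly $n^{-1/4}$, where $n$ counts her past proposals to it. Under this rule she can accumulate almost no negative regret. A no-regret player must then equalize the *marginal* returns of the arms. An optimistic player equalizes their *average* returns, a behavior known as melioration [Herrnstein and Prelec, 1991]. For a power law these two requirements coincide. Both kinds of players visit arm $k$ with frequency proportional to $u_{jk}^4$.

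To send a one, an arm briefly raises its offer and then lowers it by a compensating amount. The player shifts toward that arm, so every other arm sees fewer visits. A pulse of relative size $\delta^2$ produces a signal of order $\delta^2$. We prove that its lasting effect on the player has order only $\delta^3$, up to polynomial factors. Many bits can therefore be sent in slots of equal length.

### 3.2 FADING OFFERS

Put $L=\lceil R+\log T\rceil$ and $\alpha=L^{1/4}/(2N)$. We label round $t$ by the *clock* $s=KL+t-1$. Let $y_{jk}(s)$ be $L$ plus the number of earlier proposals from $j$ to $k$. Then $\sum_ky_{jk}(s)=s$.

**Offers.** Until it commits, arm $k$ privately draws at most one player in each round. It draws $j$ with probability
$$a_{jk}(s)=\alpha\,(1+h_{jk}(s))\,y_{jk}(s)^{-1/4}\le 1/N. \tag{1}$$
It accepts the drawn player if she proposes, and rejects everyone else. The perturbation $h_{jk}$ is zero except during the pulses below.

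**Epochs.** Epoch $i$ consists of the clock values in $[s_i,2s_i)$. Its parameters are
$$s_i=2^iKL,\qquad \delta_i=2^{-i/12},\qquad \xi_i=\delta_i^{5/2},\qquad \Gamma_i=iNK/\underline u^4 .$$
Let $C_0$ be a sufficiently large absolute constant. Let $i_0\ge1$ be the least index such that
$$C_0\,\Gamma_i^4\,\delta_i^{1/2}\le1\quad\text{for all } i\ge i_0. \tag{2}$$
Then $2^{i_0}\le(NK/\underline u)^{O(1)}$.

Each epoch $i\ge i_0$ has $m=3iNK+1$ slots. A slot consists of two consecutive windows $I,I'$, each of length $\lfloor s_i/(2m)\rfloor$. The first slot is silent, and its first window is called $I_0$. Each arm owns $3iN$ of the other slots, in label order.

**Prices and pulses.** For a window $I$, define
$$H(I)=\sum_{s\in I}s^{-1/4},\qquad Z_{jk}(I)=\frac1{H(I)}\sum_{s\in I}y_{jk}(s)^{-1/4}.$$
We call $Z_{jk}(I)$ a *price*. Arm $k$ computes it from its own observations. To *pulse* in a slot, arm $k$ sets
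$$h_{1k}=\delta_i^2\ \text{ on } I,\qquad h_{1k}=-\delta_i^2H(I)/H(I')\ \text{ on } I'.$$
Only player 1 is used as a relay.

**Messages.** Arm $k$ is *confident* if its intervals $\hat u^a_{kj}\pm2\sqrt{\log T/N^a_{kj}}$ are pairwise disjoint. Here $\hat u^a_{kj}$ is its empirical mean from its $N^a_{kj}$ matches with $j$.

For each player $j$, its message contains $Z_{jk}(I_0)$, rounded down to $i$ integer and $i$ fractional bits. Another $i$ bits give the arm's rank for $j$, or zero if the arm was not confident at the start of the epoch. These fields are long enough, since (2) gives $Z_{jk}\le(2^{i+1}K)^{1/4}<2^i$ and $N<2^i$.

**Algorithm 1** Fading Offers (for arm $k$)

```
   # Phase 1: Warm-up
1: Make offers by (1), without pulses, until epoch i0 begins
   # Phase 2: Exchange (offers still follow (1))
2: for i = i0, i0+1, ... do
3:     In the silent slot, record Z_jk(I0) for every player j
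4:     for each remaining slot (I, I') do
5:         if k owns the slot then pulse iff its next bit is 1
6:         else read 1 iff Z_1k(I) > (1 + 3 xi_i) Z_1k(I0)
7:     Finish the epoch without pulses
8:     if every arm reported a ranking and, for every player, any two
          reported prices differ by a factor above 1 + 5 xi_i then break
   # Phase 3: Commitment
9: Rank each player's arms by increasing reported price, and apply F
10: Accept the resulting partner whenever she proposes, and nobody else
```

**Example 1.** Suppose a player values two arms at $1$ and $1/2$. Her visit frequencies approach $16/17$ and $1/17$, so the prices approach about $1.015$ and $2.03$. When the second arm pulses, the first arm sees its own price rise.

### 3.3 REGRET ANALYSIS

**Theorem 1.** *In the model of Section 2, suppose each player is $R$-no-regret or $R$-optimistic, and all arms run Algorithm 1 with a matching rule $F$. There is an absolute constant $c$ such that the following holds with*
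$$T_0=\Big(\frac{NK}{\underline u}\Big)^{c}\,\frac{R+\log T}{\Delta_*^5}.$$
*With probability at least $1-4NK/T$, every optimistic player $j$ is matched to $M(j)$ in all but $T_0$ rounds, and every no-regret player in all but $T_0+\mathrm{Reg}_j(T)^+/\underline u$ rounds. Moreover,*
$$R^M_j(T)\le T_0,\qquad R^{a,M}_{M(j)}(T)\le T_0$$
*for each optimistic player $j$, and*
$$R^M_j(T)\le T_0+\mathbb E[\mathrm{Reg}_j(T)],\qquad R^{a,M}_{M(j)}(T)\le T_0+\mathbb E[\mathrm{Reg}_j(T)^+]/\underline u$$
*for each no-regret player $j$. Arms unmatched by $M$ have nonpositive regret.*

In a fixed market, $T_0=O(\log T)$ for UCB players and $T_0=O(\log^2T)$ for Exp3-IX players. Any known uniform regret bound $B=o(T)$ gives sublinear regret on both sides. Our proof yields a value of $c$ in the hundreds, which we have not tried to reduce.

*Proof Sketch.* The complete proof is in Appendix B. It has four steps.

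- Each player's visit frequencies stay close to a fixed vector proportional to $(u_{jk}^4)_k$.
- Consequently, the two halves of each pulse almost cancel.
- Prices in silent slots are inversely proportional to utilities, while a pulse raises every listener's price detectably.
- All arms therefore read the same messages and commit together to $M$. □

## 4 LIMITS OF ARMS' STRATEGIES

Both results of this section allow the arms to be controlled centrally. The players in the constructions may know their own utilities, which Definition 1 permits. The proofs are in Appendix C.

### 4.1 THE COST OF SLOW PLAYERS

**Theorem 2.** *Let $0<\Delta\le1/4$ and $R\ge C\log^2T$, where $C$ is a large absolute constant. Fix any strategy for the arms that is not given the players' utilities. There are $R$-no-regret players and a market with $N=K=3$, $\underline u=1/4$, player gap $\Delta$ and a unique stable matching, in which some player has stable regret $\Omega(\min\{T,R/\Delta^2\})$.*

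The argument adapts one of Zhang et al. [2025]: a player can hide a small gap within her regret allowance.

### 4.2 ARMS WITHOUT FORCED REJECTION

**Theorem 3.** *Suppose an arm must accept a lone proposer. Each statement below holds for some $R$-no-regret players with $R=O(K\log^2(KT))$, against every strategy of the arms, even one that knows all utilities.*

1. *There is a market with $N=K=2$ in which both arms have arm-optimal stable regret $T/2$.*
2. *For every $N\ge2$, there is a market with $K=2N$, $\underline u=1/8$, $\Delta_*\ge1/(16N)$ and a unique stable matching, in which some arm has stable regret at least $\frac12\min\{T,2^{N-2}\}$. With probability at least $1/2$, none of the first $\min\{T,2^{N-2}\}$ rounds is stable.*

Against the players of part 2, forced rejection reduces every participant's regret to $\mathrm{poly}(N)\sqrt T\log T$, by Theorem 1.

## 5 CONCLUSION

Zhang and Fang showed that coordinated players obtain their optimal stable matching against rational arms. We showed that coordinated arms with forced rejection can obtain theirs against rational players, or can give the players their optimum without any player protocol. In this model, the right to propose does not determine the outcome.

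Several questions remain open. We do not prove that following Algorithm 1 is an equilibrium for individual arms. The right dependence on the players' gap lies between $\Delta^{-2}$ and $\Delta^{-5}$, and the dependence on market size is far from practical. We have not treated Thompson sampling, or regret guarantees that hold only in expectation.

## A EXAMPLES OF RATIONAL PLAYERS

**UCB.** The player tries each arm once. She then maximizes $\hat u_{jk}+b/\sqrt{n_{jk}}$, where the empirical mean $\hat u_{jk}$ counts rejections as zeros.

Her reward minus its conditional mean is subgaussian with variance proxy $5/4$. Let $\beta^2=\frac52\log(2KT^2)$. The martingale Chernoff bound and a union bound over arms and counts give $|\hat u_{jk}-\bar g_{jk}|\le\beta/\sqrt{n_{jk}}$ throughout, with probability $1-1/T$. If $b\ge\beta$, each index then lies in $[\bar g_{jk},\bar g_{jk}+2b/\sqrt{n_{jk}}]$. So she is $4b^2$-optimistic.

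**Exp3-IX.** Theorem 1 of Neu [2015] applies to adaptively chosen rewards in $[0,1]$. With probability $1-p$, the anytime version has realized regret at time $t$ at most
$$4\sqrt{Kt\log K}+\big(2\sqrt{Kt/\log K}+1\big)\log(2/p).$$
Put $b(t)=C_1\sqrt{Kt}\log(KT)$ for a large absolute constant $C_1$. By a union bound, each of the following holds for all $t\le T$ with probability $1-1/(4KT)$.

- (A1) A run of Exp3-IX on at most $K$ arms has realized regret at most $b(t)$.
- (A2) For any given strategy, realized regret and regret in conditional means differ by at most $b(t)$. This is Azuma's inequality.

Hence $R=O(K\log^2(KT))$ suffices.

**Uniform bounds.** If $\mathrm{Reg}_j(t)\le B$, then $\mathrm{Reg}_j(t)\le\min\{t,B\}\le\sqrt{Bt}$.

## B REGRET PROOF

Lemmas 1–5 are deterministic. They concern one player whose event in Definition 1 holds, at times within the horizon before any arm commits. We drop her index $j$. For players other than player 1, all perturbations are zero.

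Statements about $s\in[s_i,2s_i]$ assume $i\ge i_0$, and we write $\delta,\xi,\Gamma$ for $\delta_i,\xi_i,\Gamma_i$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $C_0$. By (2), $\Gamma^4\delta^{1/2}$ is as small as we need. In particular, $|h_k|\le1/20$, every window has at least three rounds, and
$$H(I)=\Omega(s_i^{3/4}/\Gamma),\qquad (KL/s)^{1/4}\le\delta^3 .$$

Define
$$U=\Big(\sum_ku_k^4\Big)^{1/4},\qquad w_k=\frac{u_k^4}{U^4},\qquad r_k(s)=\frac{y_k(s)}{w_ks},\qquad f_k(s)=(s\,r_k(s))^{-1/4}.$$
Then $w_k\ge1/\Gamma$ and $\sum_kw_k=\sum_kw_kr_k=1$. Her conditional mean payoff is $g_k=\alpha U(1+h_k)f_k$. Jensen's inequality gives
$$V(s):=\sum_kw_kr_k(s)^{-1/4}-1\ge0,\qquad \Psi(s):=1-\sum_kw_kr_k(s)^{3/4}\ge0 .$$

Let $x_k(s)$ indicate a proposal to $k$ at clock $s$. Sums over $\sigma<s$ start at $KL$, and their terms are evaluated at $\sigma$. The effect of the pulses is recorded by
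$$E_k(s)=\sum_{\sigma<s}h_kf_kx_k,\qquad E'_k(s)=\sum_{\sigma<s}h_kf_kw_k,\qquad B_k(s)=\sum_{\sigma<s}h_k\sigma^{-1/4}.$$
A completed pulse contributes zero to $B_k$.

At most one arm pulses at a time, and $\delta_i^2s_i^{3/4}$ grows geometrically in $i$. Therefore, if $r_k(\sigma)\ge1/16$ for all $k$ and all $s_{i_0}\le\sigma<s$, then
$$\sum_k\big(|E_k(s)|+|E_k'(s)|\big)=O(\delta^2s^{3/4}). \tag{3}$$

### B.1 WHAT RATIONALITY FORCES

Put $G_k(s)=\sum_{\sigma<s}(1+h_k)f_k$ and $P(s)=\sum_{\sigma<s}\sum_k(1+h_k)f_kx_k$. Define
$$\rho(s)=2NL^{1/4}s^{1/2}/\underline u,\qquad d_k(s)=\rho(s)+P(s)-G_k(s).$$

**Lemma 1.** *For a no-regret player and $s\in[s_i,2s_i]$, every $d_k(s)$ is nonnegative, and*
$$\sum_kw_kd_k(s)+\tfrac43s^{3/4}\Psi(s)+\sum_{\sigma<s}\sigma^{-1/4}V(\sigma)\le O(\Gamma\delta^3s^{3/4})+\sum_k\big(E_k(s)-E_k'(s)\big).$$

*Proof.* The no-regret condition gives $G_k-P\le\sqrt{Rs}/(\alpha U)\le\rho(s)$, so $d_k\ge0$.

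Since $f_k=w_k^{1/4}y_k^{-1/4}$, her unperturbed payoff depends only on her proposal counts:
$$P(s)-\sum_kE_k=\sum_kw_k^{1/4}\sum_{y=L}^{y_k(s)-1}y^{-1/4}\le\tfrac43\sum_kw_k^{1/4}y_k(s)^{3/4}=\tfrac43s^{3/4}(1-\Psi(s)).$$
The weighted benchmark satisfies
$$\sum_kw_kG_k(s)-\sum_kE_k'=\sum_{\sigma<s}\sigma^{-1/4}(1+V(\sigma))\ge\tfrac43\big(s^{3/4}-(KL)^{3/4}\big)+\sum_{\sigma<s}\sigma^{-1/4}V(\sigma).$$
Subtract the second display from the first, and use $\rho(s)+\frac43(KL)^{3/4}=O(\Gamma\delta^3s^{3/4})$. □

**Lemma 2.** *For an optimistic player and $s\in[s_i,2s_i]$, every $k$ satisfies $r_k(s)\ge1/16$ and $n_k(s)\ge s/(32\Gamma)$. There is also a number $\lambda(s)$ such that, for all $k$,*
$$r_k(s)^{-1/4}+e_k(s)=\lambda(s)+O(\Gamma^2\delta^3),\qquad e_k(s):=\frac{3s^{1/4}E_k(s)}{4n_k(s)}. \tag{4}$$

*Proof.* For $y>L$, let $\mu(y)$ be the average of $v^{-1/4}$ over $v=L,\dots,y-1$. Then $\mu(y)\ge y^{-1/4}$, and comparison with integrals gives
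$$\frac43\cdot\frac{y^{3/4}-L^{3/4}}{y}\le\mu(y)\le\frac43\cdot\frac{y^{3/4}}{y-L}. \tag{5}$$
Write $\bar f_k=\bar g_k/(\alpha U)$. We have $\bar f_k=w_k^{1/4}\mu(y_k)+E_k/n_k$. The second term is at most $1/20$ of the first in absolute value.

Suppose first that all the averages $\bar g_l$ have been nonincreasing up to $s$. If $n_k(s)\ge2$, apply optimism at her last proposal to $k$. That proposal changed $\bar g_k$ by at most $1/(n_k(s)-1)$, so
$$\bar g_l(s)\le\bar g_k(s)+3\sqrt{R/n_k(s)}.$$
This also holds trivially if $n_k(s)=1$. Dividing by $\alpha U$ gives, for all $k,l$,
$$s^{1/4}\bar f_l\le s^{1/4}\bar f_k+6\Gamma\delta^3\sqrt{s/n_k}. \tag{6}$$

Choose $k$ with $r_k\ge1$. Then $y_k\ge s/\Gamma\ge16L$, and (5) gives $s^{1/4}\bar f_k\le1.5$. By (6), every $l$ satisfies
$$\tfrac{19}{20}r_l^{-1/4}\le s^{1/4}\bar f_l\le1.9.$$
Hence $r_l\ge1/16$. It follows that $y_l\ge s/(16\Gamma)\ge16L$ and $n_l\ge s/(32\Gamma)$.

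We now justify the monotonicity assumption. It holds up to $s_{i_0}$, because no pulse has occurred and the offers decrease. The preceding argument then gives $y_l\ge16L$ at $s_{i_0}$, and hence at all later times. For $y\ge16L$, (5) gives $\mu(y)\ge\frac76y^{-1/4}$. Since $\frac{19}{20}\cdot\frac76>\frac{21}{20}$, each new term is below the current average, even during a pulse. So the averages remain nonincreasing.

Finally, (5) and the bounds on $r_k$ and $y_k$ give
$$\tfrac34s^{1/4}\bar f_k=r_k^{-1/4}+e_k+O(\Gamma\delta^9).$$
By (6), the left sides agree up to $O(\Gamma^2\delta^3)$. This proves (4). □

**Lemma 3.** *For either kind of player and $s\in[s_i,2s_i]$, we have $r_k(s)=1+O(\Gamma\delta)$ for all $k$.*

*Proof.* For a no-regret player, use induction on $s\ge s_{i_0}$. The conclusion at earlier times implies the hypothesis of (3). Lemma 1 then gives $\Psi(s)=O(\delta^2)$.

Write $\Psi=\sum_kw_k\psi(r_k)$, where $\psi(r)=1+\frac34(r-1)-r^{3/4}$. This function is convex, has $\psi(1)=\psi'(1)=0$, and has second derivative bounded below by a positive constant on $(0,2]$. Thus $\psi(r)=\Omega(\min\{(r-1)^2,1\})$. Since $\psi(r_k)=O(\Gamma\delta^2)$, we obtain $|r_k-1|=O(\Gamma^{1/2}\delta)$.

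For an optimistic player, Lemma 2 and (3) give $e_k=O(\Gamma\delta^2)$. By (4), the numbers $r_k^{-1/4}$ agree up to $O(\Gamma\delta^2)$. The claim follows because $\min_kr_k\le1\le\max_kr_k$. □

### B.2 COMMUNICATION THROUGH A PLAYER

The next lemma improves the crude bound (3) by one power of $\delta$, apart from the pulse in progress.

**Lemma 4.** *For either kind of player and $s\in[s_i,2s_i]$,*
$$\sum_k\big(|E_k(s)-w_kB_k(s)|+|E'_k(s)-w_kB_k(s)|\big)=O(\Gamma^2\delta^3s^{3/4}).$$

*Proof.* Let $J$ be an interval within epoch $i$. By Lemma 3, $y_k(\sigma)-w_k\sigma=O(\Gamma\delta s_i)$ throughout the epoch. Hence all partial sums of $x_k-w_k$ on $J$ are $O(\Gamma\delta s_i)$. Summation by parts gives
$$\sum_{\sigma\in J}\sigma^{-1/4}(x_k-w_k)=O(\Gamma\delta s_i^{3/4}).$$
Also, $f_k=\sigma^{-1/4}(1+O(\Gamma\delta))$. So both $\sum_Jf_kx_k$ and $\sum_Jf_kw_k$ equal $w_k\sum_J\sigma^{-1/4}+O(\Gamma\delta s_i^{3/4})$.

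On each window, at most one $h_k$ is nonzero. It is constant there and at most $2\delta^2$ in absolute value. The epoch has $O(\Gamma)$ windows, so it contributes an error $O(\Gamma^2\delta^3s_i^{3/4})$. This bound grows by a factor of at least $\sqrt2$ per epoch, so earlier epochs change only the constant. □

For a window $I$, write $\langle\phi\rangle_I=H(I)^{-1}\sum_{s\in I}s^{-1/4}\phi(s)$ and $q_k(I)=\langle r_k^{-1/4}\rangle_I$. Then
$$Z_k(I)=\frac U{u_k}\,q_k(I). \tag{7}$$

**Lemma 5.** *Let $I$ be the first window of a slot in epoch $i\ge i_0$. For either kind of player:*

1. *If no arm pulses to her in this slot, then $|q_k(I)-1|\le\xi$ for all $k$.*
2. *If arm $p$ pulses to her in this slot, then $q_k(I)\ge1+5\xi$ for all $k\ne p$.*

*Proof.* We show that $q_k=1+O(\Gamma^4\delta^3)$ in the first case, and that
$$q_k\ge1+\Omega(\delta^2/\Gamma^2)-O(\Gamma^4\delta^3)\qquad(k\ne p)$$
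in the second. Both claims then follow from (2).

*No-regret player.* By Lemma 4, the right side of Lemma 1 is $O(\Gamma^2\delta^3s^{3/4})$. All terms on the left side are nonnegative. Therefore, throughout the epoch,
$$0\le d_k=O(\Gamma^3\delta^3s_i^{3/4}),\qquad 0\le\langle V\rangle_I=O(\Gamma^3\delta^3).$$
The increment of $G_k$ over $I$ is $(1+h_k)H(I)q_k$. Since $G_k=\rho+P-d_k$, there is a number $\lambda$ with
$$(1+h_k)q_k=\lambda+O(\Gamma^4\delta^3)\quad\text{for all }k.$$
Averaging with the weights $w_k$ gives
$$\lambda=1+\langle V\rangle_I+\sum_kw_kh_kq_k+O(\Gamma^4\delta^3).$$
The sum vanishes in the first case. In the second it is at least $\delta^2/(2\Gamma)$, by Lemma 3.

*Optimistic player.* Lemmas 2 and 4 give, for every $s\in I$,
$$r_k(s)^{-1/4}+\theta_k(s)=\lambda(s)+O(\Gamma^3\delta^3),\qquad \theta_k(s):=\frac{3s^{1/4}w_kB_k(s)}{4n_k(s)}. \tag{8}$$
All earlier pulses are complete, so $\theta_k=0$ on $I$ unless $k$ pulses in this slot.

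In the first case, the numbers $r_k^{-1/4}$ agree up to $O(\Gamma^3\delta^3)$. As $\min_kr_k\le1\le\max_kr_k$, each is $1+O(\Gamma^3\delta^3)$.

In the second case, average (8) with the weights $w_k$ and use $V\ge0$. This gives $\lambda(s)\ge1+w_p\theta_p(s)-O(\Gamma^3\delta^3)$. The same lower bound holds for $r_k(s)^{-1/4}$ when $k\ne p$.

It remains to bound $\theta_p$. Since $n_p\le2w_ps$ and $B_p\ge0$ on $I$, we have $\theta_p(s)\ge\frac38s^{-3/4}B_p(s)$. Moreover,
$$\langle B_p\rangle_I=\delta^2\,\frac{H(I)^2-\sum_{s\in I}s^{-1/2}}{2H(I)}\ge\frac{\delta^2H(I)}4,$$
because $I$ has at least three rounds and its weights differ by a factor of at most $2^{1/4}$. Thus $w_p\langle\theta_p\rangle_I=\Omega(\delta^2/\Gamma^2)$. □

### B.3 PROOF OF THEOREM 1

Let $i^*$ be the first $i\ge i_0$ with $\xi_i\le\Delta_*/20$, and put $S=2s_{i^*}$. Since $\xi_i=2^{-5i/24}$,
$$S\le(NK/\underline u)^{O(1)}\,L/\Delta_*^5 .$$
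Choose $c$ so that $T_0\ge100KN^2S/\underline u^2$. We assume $T>S$, since otherwise the claims are immediate.

**The good event.** Put $\nu=128\log T/\Delta_*^2$. Let $\mathcal E$ be the event that all of the following hold.

1. Every player's event in Definition 1 holds.
2. For all $j,k$ and $n\le T$, the mean of arm $k$'s first $n$ rewards from $j$ differs from $u^a_{kj}$ by less than $2\sqrt{\log T/n}$.
3. For all $j,k$, if the acceptance probabilities of $j$'s proposals to $k$ before clock $s_{i^*}$ sum to at least $\nu$, then at least $\nu/2$ of those proposals are accepted.

The first two fail with probability at most $N/T$ and $2NK/T$.

For the third, let $X$ count the acceptances and let $A$ sum their conditional probabilities. The process $2^{-X}e^{A/2}$ is a supermartingale, so each pair fails with probability at most $2^{\nu/2}e^{-\nu/2}\le e^{-\nu/8}\le1/T$. Hence $\Pr[\mathcal E]\ge1-4NK/T$. We work on $\mathcal E$.

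**Messages are read correctly.** Consider an epoch $i\ge i_0$ before which no arm has committed. By (7) and Lemma 5, a listener's ratio $Z_{1k}(I)/Z_{1k}(I_0)$ is at most
$$(1+\xi)/(1-\xi)\le1+3\xi$$
when the bit is zero. When the bit is one, it is at least
$$(1+5\xi)/(1+\xi)>1+3\xi.$$
All arms therefore hold the same messages and make the same decision in line 8.

**A commitment is correct.** Rounding changes a price by at most $2^{-i}\le\xi$, and $U_j/u_{jk}\ge1$. Each reported price thus lies within a factor $1\pm2\xi$ of $U_j/u_{jk}$. Since $(1+2\xi)/(1-2\xi)\le1+5\xi$, any two prices separated as in line 8 are ordered correctly. The rankings of confident arms are correct by item 2. So the arms can commit only to $M$.

**Commitment occurs by clock $S$.** Suppose epoch $i^*$ is reached. If $u_{jk}>u_{jl}$, then $u_{jk}/u_{jl}\ge1+\Delta>(1+5\xi)^2$. All prices are therefore separated.

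By Lemma 3, each player has proposed to each arm at least $s_{i^*}/(4\Gamma)$ times when the epoch begins. Each such proposal had acceptance probability at least $\frac12\alpha s_{i^*}^{-1/4}$. These probabilities sum to at least
$$\frac{L\delta^{-9}}{16\Gamma^2}=\frac{L\,\delta^{-4}}{16\Gamma^2\,\xi^{2}}\ge\nu .$$
By item 3, each pair has at least $64\log T/\Delta_*^2$ samples. Every confidence radius is then at most $\Delta^a/4$, so every arm is confident by item 2. The test in line 8 succeeds.

**After commitment.** Player $j$ now has conditional mean payoff $u_{jM(j)}$ at $M(j)$ and zero elsewhere. Let $Y_j$ count her later proposals to other arms. She is matched to $M(j)$ in all but $S+Y_j$ rounds.

Comparison with the fixed arm $M(j)$ gives $\mathrm{Reg}_j(T)\ge\underline u\,Y_j-S$. This proves the claim on unmatched rounds for no-regret players.

Now let $j$ be optimistic. Every term in $\bar g_{jM(j)}$, before or after commitment, is at least $\gamma:=\frac12\underline u\alpha S^{-1/4}$. For $l\ne M(j)$, the terms in $\bar g_{jl}$ sum to at most $3\alpha S^{3/4}$. She can therefore propose to $l$ only while
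$$\frac{3\alpha S^{3/4}}{n_{jl}}+\sqrt{\frac R{n_{jl}}}\ge\gamma .$$
As $R\le L\le S$, this requires
$$n_{jl}\le\max\{12S/\underline u,\;4R/\gamma^2\}\le64N^2S/\underline u^2.$$
Hence $Y_j\le65KN^2S/\underline u^2$.

**Regret.** A round in which $j$ and $M(j)$ are not matched costs each of them at most one. The complement of $\mathcal E$ costs at most $4NK$ in expectation. This gives the bounds for optimistic players and for all matched arms.

For a no-regret player, the expected reward equals $\mathbb E[\max_k\sum_tg_{jk}(t)]-\mathbb E[\mathrm{Reg}_j(T)]$. The first term is at least $Tu_{jM(j)}-S-4NK$, which gives her bound. Arms unmatched by $M$ have nonpositive regret because utilities are nonnegative. □

## C OMITTED PROOFS IN SECTION 4

In all constructions, a match pays its utility deterministically.

*Proof of Theorem 2.* All arms rank the players $1\succ2\succ3$, with the same utilities in two markets $A$ and $B$. The players' utilities for arms $(1,2,3)$ are as follows.

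| Player | Market $A$ | Market $B$ |
|---|---|---|
| 1 | $(1,\,1-\Delta,\,1/4)$ | $(1-\Delta,\,1,\,1/4)$ |
| 2 | $(1,\,1/4,\,1/2)$ | $(1,\,1/4,\,1/2)$ |
| 3 | $(1/4,\,1,\,1/2)$ | $(1/4,\,1,\,1/2)$ |

The unique stable matching gives players $(1,2,3)$ the arms $(1,3,2)$ in $A$ and $(2,1,3)$ in $B$.

Let $t_0=\min\{T,\lfloor R/(9\Delta^2)\rfloor\}$. Players 2 and 3 run Exp3-IX. For $t_0$ rounds, player 1 runs Exp3-IX as if her utilities were $(1,1,1/4)$. She then restarts it on her true rewards. By (A1) and (A2), with probability at least $1-1/T$,
$$\mathrm{Reg}_1(t)\le4b(t)+\Delta\min\{t,t_0\}\le\sqrt{Rt}\quad\text{for all }t\le T.$$
So all three players are $R$-no-regret.

The matchings in the first $t_0$ rounds have the same law in both markets. Consider three regrets: those of players 1 and 3 in $A$, and that of player 2 in $B$. Each is measured against the player's favorite arm, so no round contributes negatively.

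In every round, some player is matched to neither arm 1 nor arm 2. This costs her at least $1/2$ in the market selected for her. The three regrets therefore sum to at least $t_0/2$. □

*Proof of Theorem 3.* For part 1, let player $j$ value arm $j$ at $1$ and the other arm at $1/2$. Let arm $j$ value player $j$ at $1/2$ and the other player at $1$. The arm-optimal stable matching gives each arm its favorite.

Each player proposes to her favorite until she is first rejected, and then runs Exp3-IX. This strategy is $R$-no-regret. No conflict ever occurs, so each arm receives $1/2$ in every round.

For part 2, let player $j$ have the following utilities:

- $1$ for arm $j-1$, if $j\ge2$;
- $1/2$ for arm $j$;
- $1/4$ for arm $N+j$;
- distinct multiples of $1/(16N)$ in $[1/8,1/4)$ for the other arms.

Each arm's utilities are a permutation of $1/N,\dots,1$, and each arm $k\le N$ ranks player $k$ first. By induction on $j$, every stable matching pairs player $j$ with arm $j$.

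Let $W_j(t)$ be player $j$'s total reward after $t$ rounds. She uses three stages, and player 1 skips the first.

1. Propose to arm $j-1$ until $W_j(t)<t/2$.
2. Run a fresh Exp3-IX on her arms of utility at least $1/4$, until $W_j(t)<t/4-b(t)-1$.
3. Run a fresh Exp3-IX on all arms.

We first check her regret against arbitrary opponents, assuming (A1) for both runs. Through stage 1, her realized regret is zero against arm $j-1$ and at most $1/2$ against any other arm. Through stage 2, it is at most $b(t)+1/2$ against the arms of that stage. Against the remaining arms it is at most $t/4-W_j(t)\le b(t)+2$. Stage 3 adds at most $b(t)$. Together with (A2), this shows that she is $R$-no-regret with $R=O(K\log^2(KT))$.

Now let all players use these strategies. With probability at least $1/2$, (A1) holds for every stage-2 run. We work on this event.

Until someone enters stage 3, no other player proposes to arm $N+j$. Lone proposers must be accepted, so that arm would have paid player $j$ exactly $1/4$ in every round. Hence $W_j(t)\ge t/4-b(t)-1/2$, and nobody is the first to enter stage 3.

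Let $t_j$ be the length of player $j$'s first stage, taken to be infinite if it lasts through the horizon. Then $t_2\ge1$. For $2\le j<N$, player $j+1$ is alone at arm $j$ during the first $t_j$ rounds and earns $1$ in each of them. Thus $t_{j+1}\ge2t_j$, and so $t_N\ge2^{N-2}$.

Only player $N$ ever proposes to arm $N$, and only after her first stage. Arm $N$ is therefore unmatched in the first $\min\{T,2^{N-2}\}$ rounds, so none of these rounds is stable. Its stable partner has utility $1$, so no other round or outcome offsets this loss. □
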